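# Reducing Belief-function Propagation to Probability Propagation for Taylor Languages on a Finite Frame

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In this paper, we determine which constraint languages, used to describe focal elements on a fixed finite frame, allow belief functions to be propagated as ordinary probabilities with frames of singly exponential size. The main step is to show that, for these languages, polynomial equations of bounded degree are the only messages needed to decide consistency in a Markov tree.

Shenoy and Shafer [1988] showed that a single scheme computes marginals for both probabilities and belief functions. The two cases differ greatly in cost. On $k$ variables with frame $W$, a probability message has $|W|^k$ entries, while a belief-function message may have $2^{|W|^k}-1$. The number of possible focal elements remains doubly exponential even if they must be defined by Horn clauses.

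Fix a finite frame $W$ with $|W|\ge2$. A *language* $\Gamma$ is a set of relations on $W$ that includes equality and all singletons. A set of configurations is *definable* if it is obtained from $\Gamma$ by conjunction and existential quantification. The language is *Taylor* if it is preserved by an operation of arity at least two that is invariant under cyclic shifts of its arguments. Horn clauses, 2-clauses and linear equations are examples. Unless P = NP, the finite Taylor languages are exactly the finite languages whose satisfiability problem is in P [Bulatov 2017; Zhuk 2020].

A function from configurations to $\mathbb F_q$ has *degree* at most $d$ if it is a sum of functions that each depend on at most $d$ variables. An *equation of degree $d$* sets such a function equal to zero, where $q$ is a prime with $q\le|W|$. The *width* of a Markov tree is the largest number of variables at a vertex.

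*Theorem 1.* Suppose $\Gamma$ is Taylor. There is a constant $d$ with the following property. Place a non-empty definable set at each vertex of a Markov tree. If the sets at every two neighbors satisfy the same equations of degree $d$ in their common variables, then some configuration of all the variables lies in all the sets. Moreover, for arbitrary definable sets and width $k$, a deterministic scheme decides whether such a configuration exists while sending $O(k^{2d+1})$ bits in total along each edge, whatever the size of the tree.

*Theorem 2.* Suppose $\Gamma$ is Taylor. There is a constant $c$ with the following property. Consider a rooted Markov tree of width $k\ge2$ in which each vertex has at most three neighbors and carries a belief function with definable focal elements. Let $\mathcal S$ be the intersection of independently drawn focal elements, and let $Q_1,\dots,Q_r$ be definable sets on the variables of the root. We can attach a variable with at most $2^{rk^c}$ values to each edge, a variable $Z$ to the root, and to each vertex a non-negative potential on the variables attached to it and its edges, so that:

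(i) each potential depends on the belief functions only through the one at its own vertex, and its entries are sums of that belief function's masses;

(ii) the product of the potentials is a probability distribution, under which $Z$ is distributed as $\{j:\mathcal S\text{ meets }Q_j\}$.

Consequently, for a fixed Taylor language, we can compute the plausibility of a definable proposition at a vertex, or the marginal belief function on a bounded number of its variables, in time $2^{k^{O(1)}}$ times a polynomial in the input length. No masses are ever subtracted.

*Theorem 3.* Suppose $\Gamma$ is not Taylor. If each potential depends only on the belief function at its own vertex, then (ii) requires an edge variable with at least $2^{2^k}-1$ values, already on a tree with two vertices. Under the exponential time hypothesis, no algorithm computes one-variable marginals for definable focal elements in time $2^{2^{o(k)}}$ times a polynomial.

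The constants $d$ and $c$ depend on the language, and our bounds for them are very large. We do not compute the entire marginal on a large vertex, since it can have doubly exponentially many focal elements.

Section 2 collects the facts we need about trees and algebras. Section 3 gives three axioms and a scheme that they justify. Section 4 verifies the axioms for polynomial equations and proves Theorem 1. Section 5 proves Theorems 2 and 3.

## 2. Some Concepts from Graph Theory and Algebra

**Markov Trees.** For a set $h$ of variables, $W^h$ is the set of configurations. We write $R^{\downarrow g}$ for the projection of $R\subseteq W^h$ to $g\subseteq h$, and $R_j$ for its projection to a single variable $j$. Sets on different variables are extended to cylinders before they are intersected.

A *Markov tree* is a finite tree with a set $h_v$ of variables at each vertex $v$, such that the vertices containing any given variable form a subtree. The *separator* $s_e$ of an edge $e$ consists of the variables common to its ends. Different vertices may carry the same set.**Taylor Algebras.** Every operation preserving $\Gamma$ is idempotent, because $\Gamma$ contains the singletons. Suppose $\Gamma$ is Taylor. Barto and Kozik [2012, Theorem 4.1] show that a finite idempotent algebra with a cyclic term has one of every prime arity larger than its size. Fix a prime $\ell>|W|$ and a cyclic operation $w$ of arity $\ell$ preserving $\Gamma$.

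From now on, *algebra* means a finite non-empty member of the variety generated by $(W,w)$. Non-empty definable sets are subalgebras of powers of $W$.

For a prime $p\ne\ell$, let $\mathbb Z_p$ denote the integers modulo $p$ with $w(x_1,\dots,x_\ell)=\ell^{-1}\sum x_i$. Every term acts on $\mathbb Z_p$ as a linear combination whose coefficients add to one. Some term acts as $x-y+z$: compose $w$ with itself to a depth $n\ge1$ with $\ell^n\equiv1 \pmod p$, and put $x$ in one argument, $y$ in $p-1$ arguments, and $z$ in the rest. So the subalgebras of $\mathbb Z_p^r$ are affine subspaces.

**Absorption.** A subalgebra $M$ *absorbs* $R$ if some term takes its value in $M$ whenever its arguments are in $R$ and at most one is outside $M$. An algebra is *absorption-free* if no proper subalgebra absorbs it. We use the following elementary facts freely.

- Absorption is transitive, and finitely many absorptions have a common witnessing term.
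- Absorption is preserved by images and preimages under surjective homomorphisms, and by non-empty intersection with a subalgebra.
- Images and finite products of absorption-free algebras are absorption-free.
- The minimal absorbing subalgebras are exactly the absorbing subalgebras that are absorption-free.

Fix a term $\tau_0$, of arity $n_0\ge2$, that witnesses all absorptions between subalgebras of $W$.

We also need three deeper results. Call an algebra *complete* if every operation on it arises from a term by substituting constants. Simple algebras have at least two elements.

**F1** [Barto and Kozik 2012, Theorem 2.3]. Suppose $Y$ and $Y'$ are absorption-free. A subalgebra of $Y\times Y'$ that forms a connected bipartite graph on all of $Y$ and $Y'$ is equal to $Y\times Y'$.

**F2** [Barto and Kozik 2012, Proposition 2.7]. An absorption-free algebra has a term such that, when any one argument is fixed to any element, the remaining arguments can be chosen to give any desired value.

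**F3** [Zhuk 2021, Theorem 3.3 and Lemmas 3.4 and 4.1]. A simple absorption-free algebra is complete or is isomorphic to some $\mathbb Z_p$.

## 3. An Axiomatic Framework for Propagating Summaries

Sets on a Markov tree have a common extension if neighbors have equal non-empty projections [Beeri *et al.* 1983]. Projections are too long to transmit. We give conditions under which it is enough for short summaries of them to be equal.

### 3.1. The Axiomatic Framework

We assume a class of *admissible* sets that contains $\emptyset$ and each $W^h$, and is closed under intersection, projection and cylinder extension. There are two operators, $H$ and core. We call $H(R)$ the *summary* of $R$.

**Axiom S1** (*Short chains*): $H$ is a closure operator on the subsets of each $W^h$. It fixes $\emptyset$ and preserves admissibility. When $|h|\le k$, a chain of summaries has at most $L=L(k)$ strict inclusions.

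**Axiom S2** (*Projection of cores*): If $R$ is non-empty and admissible, then $\mathrm{core}(R)$ is a non-empty subset of $R$, and $\mathrm{core}(R^{\downarrow g})=\mathrm{core}(R)^{\downarrow g}$.

**Axiom S3** (*Sufficiency of summaries*): Non-empty admissible sets with the same summary have the same core.

*Proposition 3.1.* Suppose each vertex $v$ of a Markov tree carries a non-empty admissible set $R_v$, and $H(R_v^{\downarrow s_e})=H(R_{v'}^{\downarrow s_e})$ for each edge $e=\{v,v'\}$. Then $\bigcap_v R_v\neq\emptyset$.

*Proof.* By S2 and S3, neighboring cores have equal projections to their separator. Choose a point in the core at one vertex, and extend it outward through the other cores. ∎

Cores appear only in this proof. The scheme never computes them.

### 3.2. The Propagation Scheme

Root the tree and order the children of each vertex. Vertex $v$ holds an admissible set $R_v$. For each incident edge $e$, it stores the last summary $K_{v,e}$ that it received on $e$, initially $W^{s_e}$. Its *current set* is $R'_v=R_v\cap\bigcap_e K_{v,e}$. The root is active first, and sending a message makes the recipient the active vertex.

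**Rule 1**: Suppose the active vertex $v$ has an edge $e$ to a child such that $e$ is still unused or $H(R_v'^{\downarrow s_e})\ne K_{v,e}$. Then $v$ sends $H(R_v'^{\downarrow s_e})$ along the first such edge.

**Rule 2**: Otherwise $v$ sends $H(R_v'^{\downarrow s_e})$ along the edge $e$ to its parent. If $v$ is the root, it stops and reports whether $R'_v$ is empty.

*Proposition 3.2.* The scheme correctly reports whether $\bigcap_v R_v$ is empty. Each edge carries at most $2L+2$ messages of $O(kL)$ bits.

*Proof.* The messages on an edge alternate in direction and form a decreasing chain. Each downward message after the first is a strict decrease. This bounds their number. A summary can be named by at most $L$ configurations, chosen successively so that each enlarges the summary of its predecessors.

By induction, every point of $\bigcap_v R_v$ projects into every message and every current set. So a report of emptiness is correct.

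At the end, the last action of every vertex was an application of Rule 2. Hence the projections of the current sets at the two ends of an edge have the same summary, namely the last message on that edge. If the root's current set is non-empty, then so are all the others, and Proposition 3.1 applies. ∎

A *transcript* for an edge is a sequence of at most $2L+2$ summaries on its separator. An assignment of transcripts to the edges *fits at $v$* if the rules at $v$, supplied with the incoming entries of the incident transcripts, produce exactly the outgoing entries and leave no entry unused. This condition involves only $R_v$ and the incident transcripts.

*Proposition 3.3.* For each choice of the sets $R_v$, exactly one assignment fits at every vertex.

*Proof.* The transcripts of the actual run fit. Consider any assignment that fits. Each actual message is determined by what its sender has already received. So induction along the run shows that each actual transcript is a prefix of the assigned one.

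The root stops when the actual run ends, so its edges have no extra entries. If the edge above $v$ has no extra entries, then $v$ is never reactivated, and the edges below it have none. ∎

This is a form of the crossing-sequence argument of automata theory [Hennie 1965].

## 4. Propagation of Polynomial Equations

In this section, the admissible sets are those closed under $w$.

**Polynomial Summaries.** Let $H_d(R)$ be the set of common solutions of all the equations of degree $d$ that hold on $R$. Write $R\approx_d S$ when $H_d(R)=H_d(S)$. Indicator functions show that $R$ and $H_d(R)$ have the same projections to sets of at most $d$ variables.

Suppose an equation has several configurations as arguments, and has degree $d$ in each separately. If it holds on $R^1\times\dots\times R^n$, then it holds on $H_d(R^1)\times\dots\times H_d(R^n)$, as we see by enlarging one factor at a time. In particular, for every term $\tau$,

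$$\tau(R^1,\dots,R^n)\subseteq H_d(R)\quad\text{implies}\quad\tau(H_d(R^1),\dots,H_d(R^n))\subseteq H_d(R).\tag{4.1}$$

Thus $H_d$ preserves admissibility and absorption. For each prime, the functions of degree at most $d$ form a vector space of dimension at most $(k|W|+1)^d$. So S1 holds with $L=|W|(k|W|+1)^d$. It remains to define cores and to prove S2 and S3 for some $d$.

### 4.1. Blocks and Cores

*Proposition 4.1.* Suppose $R$ is absorption-free and $\varphi$ is a homomorphism of $R$ onto a simple algebra $D$.

(a) If $\pi:R\to Y$ is a surjective homomorphism, then either $\varphi$ factors through $\pi$, or $(\pi,\varphi)$ maps $R$ onto $Y\times D$.

(b) If $D$ is complete and $R$ is a subalgebra of a finite product, then $\varphi$ factors through a single coordinate.

*Proof.* (a) Regard the image of $(\pi,\varphi)$ as a bipartite graph. Connectedness in this graph induces a congruence on $D$. If this congruence is equality, then $\varphi$ factors through $\pi$. Otherwise the graph is connected, and F1 applies.

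(b) By induction we may assume $R\subseteq Y\times Y'$. Suppose $\varphi$ factors through neither coordinate. Consider the $n\times n$ matrices $(\varphi(y_i,y'_j))$, where $(y_i,y'_j)\in R$ for all $i,j$. They form a subalgebra of $D^{n\times n}$. By (a), it contains all matrices with constant rows and all matrices with constant columns. It therefore contains the constants and separates positions. Since $D$ is complete, it is all of $D^{n\times n}$. But it has at most $(|Y||Y'|)^n$ elements, which is impossible for large $n$. ∎

**Types and Blocks.** Simple complete algebras have *type 0*. For a prime $p\le|W|$, the algebra $\mathbb Z_p$ has *type $p$*. Suppose $R$ is absorption-free. Two of its elements lie in the same *$t$-block* if no homomorphism onto an algebra of type $t$ separates them. Blocks are subalgebras. They are the fibers of a surjective homomorphism $u:R\to T$, which we call the *top* of type $t$ and describe as follows.

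For type $p$, choose $\varphi_1,\dots,\varphi_r$ that, together with the constant 1, form a basis for the vector space of homomorphisms $R\to\mathbb Z_p$. The image of $u=(\varphi_1,\dots,\varphi_r)$ is an affine subspace contained in no hyperplane. So $T=\mathbb Z_p^r$.

For type 0, choose one homomorphism $\varphi_i$ onto a simple complete algebra $D_i$ for each possible kernel. By Proposition 4.1(b), none factors through the others jointly. Proposition 4.1(a) then gives $T=\prod D_i$.

*Proposition 4.2.* Suppose $\pi:R\to Y$ is a surjective homomorphism.

(a) The images of the minimal absorbing subalgebras of $R$ are exactly the minimal absorbing subalgebras of $Y$.

(b) If $R$ is absorption-free, the images of its $t$-blocks are exactly the $t$-blocks of $Y$. For $t=p$, the sets $u(\pi^{-1}(y))$ are cosets of a single subspace of $T$.

*Proof.* (a) Each such image is absorbing and absorption-free. Conversely, given a minimal absorbing subalgebra of $Y$, take a minimal absorbing subalgebra of its preimage.

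(b) Each block maps into a block. To see that it maps onto one, it suffices to show that $u(\pi^{-1}(y))$ depends only on the block of $y$.

For type $p$, this set is an affine subspace. By Proposition 4.1(a), a homomorphism to $\mathbb Z_p$ that is constant on $\pi^{-1}(y)$ has the form $\psi\circ\pi$. So the subspace is defined by the equations $\psi\circ\pi=\psi(y)$, where $\psi$ ranges over the homomorphisms $Y\to\mathbb Z_p$. Both claims follow.

For type 0, the block of $y$ fixes those $\varphi_i$ that factor through $\pi$. Applying Proposition 4.1 to the others one at a time shows that they take all combinations of values on $\pi^{-1}(y)$. ∎

**Cores.** Let $t_1,\dots,t_N$ consist of $|W|-1$ rounds, each listing all the types. A *descent* of a subalgebra $R$ of $W^h$ is a sequence

$$R=B^0\supseteq M^0\supseteq B^1\supseteq M^1\supseteq\dots\supseteq B^N\supseteq M^N,$$

where $M^i$ is a minimal absorbing subalgebra of $B^i$, and $B^i$ is a $t_i$-block of $M^{i-1}$ for $i\ge1$.

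Each round shrinks every one-variable projection that has more than one element. Indeed, such a projection is absorption-free and has a simple quotient of some type $t$, by F3. If it has not already shrunk, the step of type $t$ shrinks it. Hence $M^N$ is a single point.

Let $\mathrm{core}(R)$ be the set of points in which descents of $R$ end. By Proposition 4.2, descents project to descents, and every descent of a projection lifts. This proves S2.

### 4.2. Moving into a Block

We now construct maps of bounded degree that carry an algebra into one of its blocks. A map is *coordinatewise* if each coordinate of its value depends only on the same coordinate of its argument. Substituting such a map into a function does not raise the degree.

*Proposition 4.3.* Suppose $S$ is an absorption-free subalgebra of a finite product, and $B$ is a 0-block of $S$. There is a term $\tau$ with the following property. Leave any one argument of $\tau$ free and fill the others with elements $b^n$ of $B$, obtaining a map $x\mapsto\tau(b^1,\dots,x,\dots)$. Then there is a coordinatewise map $\rho$ on $\prod S_j$ that agrees with this map on $\prod B_j$ and satisfies $\rho(S)\subseteq B$.

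*Proof.* Write $B=u^{-1}(z)$ and $T=D_1\times\dots\times D_r$. Say that coordinate $j$ *sees* $i$ if $\varphi_i$ factors through it. Given $b\in B$, we first construct $\sigma:T\to S$ such that $u(\sigma(v))=v$, $\sigma(z)=b$, and $\sigma(v)_j$ depends only on the $v_i$ seen by $j$. This is trivial for $r=0$.

Fix $i$ and $a\in D_i$. By Proposition 4.1(b), $\varphi_i$ does not factor jointly through the other $\varphi$'s and the coordinates that do not see $i$. By Proposition 4.1(a), some $b^{i,a}\in S$ agrees with $b$ on all of these and has $\varphi_i(b^{i,a})=a$. Take $b^{i,z_i}=b$.

Let $E_i=D_i^{D_i}$, with the constant function $z_i$ as base point. By F1 and induction, $\prod E_i$ is generated by its *axes*, the points that differ from the base point in at most one factor. Express the tuple of identity functions as a term $\Psi$ in such points, and group the arguments of $\Psi$ by axis.

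Evaluating at $v_i\in D_i$ gives values in $D_i$ for group $i$ that make $\Psi$ equal to $v_i$ when all other arguments are $z_i$. For $v_i=z_i$, use the value $z_i$ throughout the group instead. Now replace each value $a$ in group $i$ by $b^{i,a}$, for every $i$, and let $\sigma(v)$ be the resulting value of $\Psi$ in $S$. This map has the three required properties.

Let $\tau$ be the term given by F2 for $S$. For each $i$, and each value $a\in D_i$ of the free argument, choose values $\alpha^n_i(a)$ for the other arguments so that $\tau$ equals $z_i$. Take $\alpha^n_i(z_i)=z_i$. Let $\alpha^n:T\to T$ have components $\alpha_i^n$, and let $\sigma^n$ be the map constructed above for $b^n$. Put

$$\rho(x)=\tau\big(\sigma^1(\alpha^1(u(x))),\dots,x,\dots\big).$$

Then $u(\rho(x))=z$. Coordinate $j$ of $\rho(x)$ depends only on $x_j$, so $\rho$ extends to $\prod S_j$. If $x_j\in B_j$, then coordinate $j$ of the $n$th filled argument is $b^n_j$. ∎

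For type $p$ we use a group. Suppose $S\subseteq W^h$ is absorption-free, with top $u:S\to T=\mathbb Z_p^r$. For $J\subseteq h$, let $T^J$ be the subspace given by Proposition 4.2(b) for the projection to $J$. Thus, on $S$, the class of $u(x)$ modulo $T^J$ is a function of $x^{\downarrow J}$.

*Proposition 4.4.* There are a finite $p$-group $P$, acting coordinatewise on a non-empty subset $S_*$ of $S$, and a surjective group homomorphism $\beta:P\to T$, such that $u(\gamma x)=u(x)+\beta(\gamma)$. Let $N_J$ be the normal subgroup acting trivially on the coordinates in $J$. Then:

(a) $\beta(N_J)=T^J$.

(b) Suppose $|J|\le d$ and $\gamma_1,\dots,\gamma_n\in P$. Every $\mathbb F_p$-valued function of $\gamma_1^{v_1}\cdots\gamma_n^{v_n}N_J$ is a polynomial in $v_1,\dots,v_n\in\{0,\dots,p-1\}$ of total degree at most $p(|W|!)^d$.

*Proof.* Consider the maps $S\to S$ obtained from terms by substituting constants from $S$. Those that induce translations of $T$ form a finite monoid $\mathcal M$. Let $\beta$ record the translation. The term $\mu$ that acts as $x-y+z$ shows that every translation occurs.

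Take an idempotent $\varepsilon$ in the minimal ideal of $\mathcal M$. Then $G=\varepsilon\mathcal M\varepsilon$ is a group acting coordinatewise on $S_*=\varepsilon(S)$. Since $\beta(\varepsilon)=0$, we have $\beta(G)=T$. Let $P$ be a Sylow $p$-subgroup of $G$.

Let $G_J$ be the subgroup of $G$ acting trivially on the coordinates in $J$. Clearly $\beta(G_J)\subseteq T^J$. Conversely, each element of $T^J$ is $u(a)-u(a')$ for some $a,a'\in S$ that agree on $J$. The elements $\varepsilon\mu(\cdot,a',a)\varepsilon$ and $\varepsilon\mu(\cdot,a',a')\varepsilon$ of $G$ act alike on $J$, and their translations differ by $u(a)-u(a')$. So $\beta(G_J)=T^J$.

Since $G_J$ is normal, $N_J=P\cap G_J$ is a Sylow $p$-subgroup of $G_J$, and it has the same image in $T$. This proves (a). The case $J=\emptyset$ gives surjectivity.

For (b), work in the group algebra $\mathbb F_p[P/N_J]$. Its augmentation ideal is nilpotent, of index at most $|P/N_J|\le(|W|!)^d$. Expand $\prod_i(1+(\gamma_i^{v_i}-1))$. Each non-zero term involves fewer than $(|W|!)^d$ of the $v_i$. ∎

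Part (b) is the familiar representation of products in a $p$-group by polynomials; see Barrington, Straubing and Thérien [1990].

*Proposition 4.5.* There is a constant $\delta\ge1$, independent of $h$, such that every homomorphism $\varphi$ from a subalgebra $S$ of $W^h$ to $\mathbb Z_p$, $p\le|W|$, is the restriction of a function of degree at most $\delta$.

*Proof.* We shrink $S$ in steps. At each step, the degree of $\varphi$ on the old algebra is bounded in terms of $|W|$ and its degree on the new one. We stop if $\varphi$ becomes constant.

*Absorption.* Let $M$ be a minimal absorbing subalgebra, witnessed by $\tau$, and let $b\in M$. Choose an argument of $\tau$ whose coefficient $\lambda$ on $\mathbb Z_p$ is non-zero. The coordinatewise map $\rho(x)=\tau(b,\dots,x,\dots,b)$ carries $S$ into $M$, and

$$\varphi(\rho(x))=\lambda\varphi(x)+\text{constant},\qquad\lambda\ne0.\tag{4.2}$$

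So we may replace $S$ by $M$. In the three remaining steps, $S$ is absorption-free.

*Type 0.* Adjoin $\varphi(x)$ as an extra coordinate. By Proposition 4.2(b), a 0-block projects onto the whole of this coordinate. Apply Proposition 4.3, leaving free an argument with non-zero coefficient on $\mathbb Z_p$. We obtain a coordinatewise map into the block that satisfies (4.2).

*Type $q$, for a prime $q\ne p$.* Let $\rho(x)=w(x,\dots,x,b,\dots,b)$, with $q$ copies of $x$. This maps $S$ into the $q$-block of $b$ and satisfies (4.2).

*Type $p$.* Take $P$ from Proposition 4.4 and $c\in S_*$. Consider the homomorphisms $S\to\mathbb Z_p$ that vanish at $c$ and factor through a single coordinate. Let $\psi_1,\dots,\psi_n$ be a maximal linearly independent family of them. Choose $\gamma_i\in P$ that decreases $\psi_i$ by one and preserves the others. Put

$$s(x)=\gamma_1^{\psi_1(x)}\cdots\gamma_n^{\psi_n(x)}c,\qquad\rho(x)=w(x,s(x),c,\dots,c).$$

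Then $\rho$ maps $S$ into the subalgebra $S'$ on which all the $\psi_i$ vanish, and

$$\varphi(x)=\ell\varphi(\rho(x))-\varphi(s(x))-(\ell-2)\varphi(c).$$

The function $\varphi(s(x))$ is affine in the $\psi_i(x)$, so it has degree at most one. By Proposition 4.4(b), substituting $\rho$ into a function of degree $d$ gives degree at most $d+p(|W|!)^d$. We replace $S$ by $S'$.

The step of type $t$ shrinks every one-variable projection that has a quotient of type $t$. Apply the steps of types $t_1,\dots,t_N$, each preceded by absorption. As with descents, we reach a point, where the degree is zero. ∎

### 4.3. Matching Descents

We show that a descent of one algebra can be followed, step by step, in any other algebra with the same summary. The first proposition adapts a loop argument of Barto and Kozik [2012].

*Proposition 4.6.* Suppose $C$ absorbs a subalgebra $K$ of $W^h$, and $M$ is an absorption-free subalgebra of $K$. If $C$ meets $\prod M_j$, then $M\subseteq C$.

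*Proof.* Intersect $K$ and $C$ with $\prod M_j$, and use induction on $|h|$. The case $|h|\le1$ is immediate.

Let $Y$ be the projection of $M$ to the last variable, and $X$ its projection to the others. By induction, the corresponding projection of $C$ contains $X$. Intersect $K$ and $C$ with $X\times Y$. Draw an edge $a\to a'$ in $X$ when $(a,y)\in C$ and $(a',y)\in M$ for some $y$. The edges form a subalgebra of $X^2$. Every vertex has an outgoing edge, so there is a closed walk.

Let $\tau$, of arity $m$, witness the absorption. Applying $\tau$ to $m-1$ edges and one pair $(a,a)$ gives an edge, because $(a,y)\in M\subseteq K$ for some $y$. Repeat the closed walk until its length $n$ is at least $m$. Take $m$ copies, insert a pause in the $i$th copy at time $i$, and apply $\tau$. The result is a closed walk of length $n+1$ through the same starting point.

Hence there are closed walks of all large lengths, including a prime length greater than $|W|$. Applying a cyclic term of that arity to the edges of such a walk gives a loop. So $C$ meets $M$. Since $C\cap M$ absorbs $M$, it equals $M$. ∎

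Call subalgebras $R$ and $S$ of $W^h$ *$d$-close* if they have the same projections to sets of at most $n_0$ variables, and lie in a common subalgebra $K$ that is absorbed by both $H_d(R)\cap K$ and $H_d(S)\cap K$.

*Proposition 4.7.* Suppose $R$ and $S$ are $d$-close, and $M$ is a minimal absorbing subalgebra of $R$. Then $S$ has a minimal absorbing subalgebra $M'$ with $M\approx_dM'$.

*Proof.* Each $M_j$ absorbs $R_j=S_j$ by means of $\tau_0$. We claim that for each $J\subseteq h$, some $x\in S$ has $x_j\in M_j$ for all $j\in J$. For $|J|\le n_0$, this follows from the equality of projections. For larger $J$, take such elements for $n_0$ different subsets $J-\{j\}$ and apply $\tau_0$.

Thus $S\cap\prod M_j$ is non-empty, and it absorbs $S$. Let $M'$ be a minimal absorbing subalgebra of it. Then $M'_j$ absorbs $M_j$, so $M'_j=M_j$.

By (4.1), $H_d(M')\cap K$ absorbs $H_d(S)\cap K$, and hence it absorbs $K$. It meets $\prod M_j$. Proposition 4.6 gives $M\subseteq H_d(M')$. By symmetry, $M'\subseteq H_d(M)$. ∎

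The next proposition is the central one. A block is specified by a number of conditions that grows with $|h|$, yet passing to it costs only a bounded amount of degree. Put

$$d^+=n_0+1+2d+|W|\,\delta\,(|W|!)^d.$$

*Proposition 4.8.* Suppose $R$ and $S$ are absorption-free and $R\approx_{d^+}S$. Then each $t$-block $B$ of $R$ is $d$-close to some $t$-block $B'$ of $S$.

*Proof.* Let $\hat K=H_{d^+}(R)=H_{d^+}(S)$. We first extend the top $u$ of $R$ to a homomorphism $\hat K\to T$ whose restriction to $S$ is a top of $S$.

For type 0, every homomorphism involved factors through one coordinate. Whether two of them have the same kernel is decided by a two-variable projection. Since $R$, $S$ and $\hat K$ share these projections, the same formulas define $u$ on all three.

For type $p$, extend each $\varphi_i$ by Proposition 4.5. The homomorphism identity has degree $\delta$ in each argument, so it holds on $\hat K$. Homomorphisms on $S$ extend in the same way. A linear relation among these extensions holds on $R$ exactly when it holds on $S$. So the $\varphi_i$ and 1 also form a basis on $S$.

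Write $B=R\cap u^{-1}(z)$. Put $K=u^{-1}(z)\subseteq\hat K$ and $B'=S\cap K$.

Suppose $|J|\le n_0$, and let $Y=R^{\downarrow J}=S^{\downarrow J}=\hat K^{\downarrow J}$. On $R$, each homomorphism of type $t$ from $Y$ is an affine function of $u$ (for type $p$) or a function of one $\varphi_i$ (for type 0). This relation is expressed by equations of degree $d^+$, so it persists on $\hat K$. Hence $K^{\downarrow J}$ lies in one $t$-block of $Y$. But $B^{\downarrow J}$ and $B'^{\downarrow J}$ are entire $t$-blocks, by Proposition 4.2. So all three projections are equal.

By symmetry and (4.1), it remains to find a term $\tau$ whose value is in $H_d(B')$ whenever one argument is in $K$ and the others are in $B'$. Let $f$ be a function of degree at most $d$ over $\mathbb F_q$, $q\le|W|$, that vanishes on $B'$.

*Type 0.* Take $\tau$ and $\rho$ from Proposition 4.3, applied to $S$ and $B'$. The function $f\circ\rho$ has degree at most $d$. It vanishes on $S$, and therefore on $\hat K$. Since $K\subseteq\prod B'_j$, we get $f(\tau(b^1,\dots,x,\dots))=0$ for $x\in K$.

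*Type $p$.* We use $\tau=w$. Since $w$ is cyclic, it suffices to show that $f(w(x,b^2,\dots,b^\ell))=0$ for $x\in K$ and $b^2,\dots,b^\ell\in B'$. We may assume $z=0$.

Take $P$ from Proposition 4.4 and $c\in S_*$. In the term given by F2 for $S$, choose an argument whose coefficient $\lambda$ on $\mathbb Z_p$ is non-zero. Filling the other arguments suitably gives a coordinatewise map $g:S\to S$ with $g(c)=b^2$. Then $u(g(\gamma c))=\lambda\beta(\gamma)$. Define

$$F(x,\gamma)=f\big(w(x,g(\gamma c),b^3,\dots,b^\ell)\big),\qquad v(x)=-u(x)/\lambda .$$

We have $F(x,\gamma)=0$ whenever $x\in S$ and $\beta(\gamma)=v(x)$. Also, $F$ is a sum, over sets $J$ with $|J|\le d$, of functions of $x^{\downarrow J}$ and $\gamma N_J$. Extend $F$ linearly in its second argument to the group algebra $\mathbb F_q[P]$.

We will construct elements $a_v\in\mathbb F_q[P]$, for $v\in T$, such that

1. $a_v$ is supported on $\beta^{-1}(v)$;
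2. $a_0$ maps to 1 in $\mathbb F_q[P/N_J]$ whenever $|J|\le d$;
3. $x\mapsto F(x,a_{v(x)})$ agrees on $\hat K$ with a function of degree at most $d^+$.

These suffice. By (1), the function in (3) vanishes on $S$, and hence on $\hat K$. For $x\in K$ we have $v(x)=0$, and (2) shows that its value is $F(x,1)=f(w(x,b^2,\dots,b^\ell))$.

Suppose $q=p$. Lift the standard basis of $T$ to $\gamma_1,\dots,\gamma_r\in P$, and let $a_v=\gamma_1^{v_1}\cdots\gamma_r^{v_r}$. Properties (1) and (2) are clear. Each $v_i(x)$ has degree at most $\delta$, so Proposition 4.4(b) gives (3).

Suppose $q\ne p$. List the sets of at most $d$ variables as $J_1,\dots,J_n$. By Proposition 4.4(a), $\beta$ maps cosets of $N_{J_i}$ onto cosets of $T^{J_i}$. For each coset of $T^{J_i}$, choose a coset of $N_{J_i}$ that maps onto it, choosing $N_{J_i}$ itself for $T^{J_i}$.

Let $e^i_v\in\mathbb F_q[P]$ be the average of those $\gamma$ in the coset chosen for $v+T^{J_i}$ that satisfy $\beta(\gamma)=v$. Their number is a power of $p$, so the average exists. Put

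$$a_v=\sum_{i=1}^n e^i_v\,(1-e^{i-1}_0)\cdots(1-e^1_0).$$

Property (1) holds because each $e^i_0$ is supported on the kernel of $\beta$. For $v=0$, the sum telescopes to $1-(1-e_0^n)\cdots(1-e_0^1)$. Since $e^i_0$ maps to 1 modulo $N_{J_i}$, we get (2).

For (3), fix $J$ with $|J|\le d$ and put $I=J\cup J_i$. If $\nu\in N_I$, then $e^i_{v+\beta(\nu)}=e^i_v\nu$. So the image of $e^i_v$ modulo $N_J$ depends only on the class of $v$ modulo $\beta(N_I)=T^I$. On $S$, the class of $v(x)$ modulo $T^I$ is a function of $x^{\downarrow I}$. This fact is expressed by equations over $\mathbb F_p$ of degree $\max(\delta,2d)$, so it holds on $\hat K$ as well. Thus, on $\hat K$, $F(x,a_{v(x)})$ is a sum of functions of at most $2d$ variables each. ∎

**Proof of Theorem 1.** Put $d_N=1$, $d_{i-1}=d_i^+$ and $d=d_0$. Suppose $R\approx_dS$, and consider a descent of $R$. The algebras $R$ and $S$ are $d$-close, with $K=H_d(R)$. Applying Propositions 4.7 and 4.8 alternately, we obtain a descent of $S$ with $M'^i\approx_{d_i}M^i$ for every $i$. The two final points have the same one-variable projections, so they are equal. By symmetry, $\mathrm{core}(R)=\mathrm{core}(S)$.

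Thus $H_d$ satisfies S1, S2 and S3 with $L=O(k^d)$. Propositions 3.1 and 3.2 give the theorem. ∎

For two classes of languages, bounds that are independent of the size of the tree follow from earlier work. When local consistency decides satisfiability [Barto and Kozik 2014], one can exchange projections to a bounded number of variables. When the language has few subpowers [Berman *et al.* 2010], one can send a short description of the whole set. Neither class contains all Taylor languages.

Our descent through absorbing, complete and affine steps follows the strategy of Zhuk [2020]. His algorithm and Bulatov's [2017] solve auxiliary instances that may spread over the whole tree, and we do not see how to obtain such a bound from them. Jansen and Pieterse [2019] used low-degree equations to compress constraints that are already defined by such equations. Our sets need not be so defined, since only their cores are determined by the equations. A recent preprint [arXiv:2612.39321] studies universal algorithms for Taylor algebras. We have not compared its methods with ours in detail.

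## 5. Belief-function Propagation

**Random Focal Elements.** The belief function at vertex $v$ assigns masses $m_v(U)$, adding to one, to non-empty definable sets $U\subseteq W^{h_v}$. For computation, the masses are rational and the sets are listed explicitly. Draw a set $U_v$ independently at each vertex, and let $\mathcal S=\bigcap_vU_v$. Dempster's rule yields the distribution of $\mathcal S$ conditional on $\mathcal S\ne\emptyset$, provided this event has positive probability.

By duplicating vertices and adding vacuous belief functions, we can always arrange that each vertex has one belief function and at most three neighbors. This does not change the width.

**Proof of Theorem 2.** Given the sets $U_v$, run the scheme of section 3.2 once for each $j=1,\dots,r$. In run $j$, take $R_v=U_v$, except that the root's set is also intersected with $Q_j$. By Proposition 3.2, the runs that report a non-empty set are those for which $\mathcal S$ meets $Q_j$.

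The variable attached to an edge ranges over $r$-tuples of transcripts. It has $2^{O(rkL^2)}$ values. Given values of the variables at $v$, say that a focal element $U$ *fits* if the transcripts fit at $v$ in all $r$ runs when $U_v=U$. At the root, we also require $Z$ to be the set of runs that report a non-empty set. Define the potential

$$\psi_v=\sum\{m_v(U)\mid U\text{ fits}\}.$$

This satisfies (i). Expand $\prod_v\psi_v$ as a sum over selections $(U_v)$. By Proposition 3.3, each selection contributes its probability $\prod_vm_v(U_v)$ to exactly one configuration of the new variables. In that configuration, $Z=\{j:\mathcal S\text{ meets }Q_j\}$. This proves (ii). ∎

**Computing Marginals.** The potentials $\psi_v$ lie on a Markov tree of the original shape, and each involves at most four of the new variables. Summaries are computed by Gaussian elimination in time $2^{O(k)}$. So we can build the tables, and obtain the marginal of $Z$ by the probability propagation of Shenoy and Shafer [1988], in time $2^{rk^{O(1)}}$ times a polynomial in the input length.

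For the plausibility of $Q$, take $Q_1=Q$, let $Q_2$ be the whole frame, and divide $\Pr[1\in Z]$ by $\Pr[2\in Z]$. For the marginal on a set $g$ of the root's variables, let the $Q_j$ fix the $|W|^{|g|}$ configurations of $g$. Then $Z$ is distributed as $\mathcal S^{\downarrow g}$, and conditioning on $Z\neq\emptyset$ gives the marginal masses. Any vertex may serve as the root.

Since nothing cancels, the construction also works with other arithmetic. For example, replacing sums by maxima gives the probability of the most probable selection of focal elements that is contradictory.

**Proof of Theorem 3.** Suppose $\Gamma$ is not Taylor. Then the algebra of operations preserving $\Gamma$ has a subalgebra with a two-element quotient on which every operation is a projection [Barto and Kozik 2012, Theorems 1.2 and 4.1; Zhuk 2021, Corollary 4.2.1]. Let $W_0$ and $W_1$ be the two classes. The preimage of any Boolean relation, which we call its *lift*, is preserved by all these operations. It is therefore definable [Geiger 1968].

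Take two vertices with the same $k$ variables. Put mass one on the lifts of non-empty sets $U,U'\subseteq\{0,1\}^k$ at the two vertices, and let $Q_1$ be the whole frame. If the edge variable has $n$ values, then (ii) factors the matrix $[U\cap U'\neq\emptyset]$ through dimension $n$. Here brackets denote indicators. But

$$[U\cap U'\ne\emptyset]=\sum_{V\ne\emptyset}(-1)^{|V|+1}[V\subseteq U]\,[V\subseteq U'],$$

and the inclusion matrix is triangular with unit diagonal. So the rank is $2^{2^k}-1$, and $n$ is at least this large. The argument allows the potentials to have negative entries.

For the second assertion, take a 3-CNF formula with $m$ clauses, and number the clauses by strings $j\in\{0,1\}^k$, where $k=\lceil\log_2m\rceil$. For each variable of the formula and each truth value $a$, give mass $1/2$ to the lift of

$$\{(y,j)\mid y=1,\text{ or }j\text{ numbers a clause in which the value }a\text{ of this variable makes no literal true}\}.$$

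Place the resulting belief functions along a path. The width is $k+1$, the input length is polynomial, and there is no conflict. The projection of $\mathcal S$ to the first coordinate lies in $W_1$ exactly when the selected truth values satisfy the formula. So the belief in $W_1$ is the fraction of satisfying assignments.

An algorithm with the stated running time would decide satisfiability in time $2^{m^{o(1)}}$ times a polynomial. This contradicts the exponential time hypothesis. ∎

The last reduction adapts Orponen's [1990] proof that Dempster's rule is #P-complete. Fichte *et al.* [2018] prove a similar doubly exponential bound for projected model counting. Wilson [1991] avoids large messages by Monte Carlo approximation. Theorems 2 and 3 concern exact computation. They show that, on a fixed finite frame, a local Bayesian representation with frames of size $2^{k^{O(1)}}$ exists precisely for the Taylor languages.
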